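# A short optimality proof for coordinated Q-learning with disjoint groups

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nisioti and Thomos state that coordinated Q-learning converges to a globally optimal policy in Groupwise Dependent Decentralized POMDPs (GDD-POMDPs) with groupwise observability. We give a short proof for finite models with fixed disjoint groups, Robbins–Monro step sizes, and histories that determine the optimal group values. For any initial distribution, if each group explores using its own data, the limit policy is optimal among all policies that use no communication between groups. If the groups start independently given the uncontrollable state, it is also optimal among centralized policies. The proof needs neither a decomposition of the joint Q-function, nor a factorization of beliefs, nor an existing convergence theorem for Q-learning. Three examples show that the conditions on groups, histories and initial distribution cannot simply be dropped, so the unrestricted statement is false.**

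***Index Terms*—Q-learning, Coordination Graphs, POMDP, groupwise observability, Max-sum algorithm**

## I. Introduction

Sensors that share a channel must coordinate their transmissions, but a Q-table over their joint actions grows exponentially with the network. Coordinated Q-learning keeps one small table per group of sensors and acts greedily with respect to the sum of the tables. The main guarantee of Nisioti and Thomos [1, Theorem 1] is that nothing is lost by doing so: each table converges to its optimal value, and the resulting policy is globally optimal.

Their argument has three stages. The joint Q-function over states is decomposed by induction on the horizon. The decomposition is then carried over to histories by factorizing beliefs. Finally, convergence of the tables is left to the general theory of Q-learning.

We replace the first two stages by one observation: *a group that sees the uncontrollable state can simulate the rest of an independently started network*. The other groups are then only a source of random numbers, and each group obeys its own Bellman equation whatever they do. Summed over time, this equation gives optimality. Read as a statement about noise, it gives convergence.

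The statement in [1] needs conditions that its proof uses without listing them. The induction in [1, Lemma 2] replaces the maximum of a sum by a sum of maxima, which is justified for disjoint groups. Equations (39)–(40) of [1] treat a finite history as a state, and identify a marginal of the joint belief with the belief of one group. We make these points explicit. We do not prove the statement without them, because it is then false.

Our contributions are:

- a proof of convergence and optimality, from two short lemmas, for disjoint groups whose histories determine their optimal values, over finite or discounted infinite horizons. Exploration and competing policies may be centralized when the groups start independently, and are local to each group otherwise;
- counterexamples for overlapping groups, insufficient histories and correlated starts;
- a counterexample to the max-sum criterion [1, Theorem 6], which our proof does not use.

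Section II discusses earlier work and Section III fixes the model. Section IV contains the theorem and its proof. Section V gives the counterexamples, and Section VI concludes.

## II. Related work

The analysis in [1] is adapted from that of Zhang and Lesser [2] for networked distributed POMDPs. For fully observed disjoint groups, the decomposition of the optimal value is proved by induction along value iteration in [3, Proposition 4.5], and by uniqueness of the Bellman fixed point in [4, Proposition 3]. These arguments are short, but to reach the theorem of [1] they must still be joined to a belief factorization and a convergence theorem. Our proof never uses the joint Bellman equation. The principle that a controller may discard irrelevant information goes back to Blackwell [5], and related reductions for decentralized systems appear in [6], [7].

Convergence of Q-learning is proved through the action-replay process in [8], [9] and through asynchronous stochastic approximation in [10]. The recent exposition [11] applies martingale convergence and then estimates weighted sums of the noise. We use the same martingale theorem, but a single substitution replaces those estimates. The devices involved are known. The noise is centered at the optimal Q-function, as in [12], and is absorbed by adding the tail of a convergent series, as in the perturbed-state method [13]. Our telescoping step is a form of the performance difference identity [14]. What we add is their combination with the simulation argument, so that both halves of the theorem follow from one identity.

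Our condition on histories is the $Q^*$-irrelevance of Li, Walsh and Littman [15], called state-uniformity by Majeed and Hutter [16]. Both works prove single-agent convergence under it. That Q-learning can fail when observations are treated as states is well known [17].

## III. Problem description

### A. The GDD-POMDP framework

**Definition 1.** A GDD-POMDP has finitely many agents, partitioned into fixed groups $l\in\mathcal L$, and finite sets of states, actions and observations. Its state consists of an uncontrollable part $u$, written $s_u$ in [1], and group states $s_l$. The initial state has law $\xi^0$. At time $t$, group $l$ observes
$$\omega_l^t\sim O_l(\cdot\mid s_l^t,u^t,a_l^{t-1}),$$
where $a_l^{-1}$ is a fixed dummy action. It then takes an action $a_l^t$ and receives $r_l^t=\sum_{i\in l}R_i(s_i^t,u^t,a_i^t)$. The next state is drawn as
$$u^{t+1}\sim T_u(\cdot\mid u^t),\qquad s_l^{t+1}\sim T_l(\cdot\mid s_l^t,u^t,a_l^t).$$
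All these draws use independent randomness.

**Definition 2.** The model has *groupwise observability* if $u^t$ is a function of $\omega_l^t$ for every $l$. It has an *independent start* if the states $s_l^0$ are independent given $u^0$. A deterministic start is one example.

The objective is
$$J=\mathbb E\sum_{0\le t<\tau}\gamma^t\sum_{l\in\mathcal L} r_l^t,$$
where either $\tau<\infty$ and $0\le\gamma\le1$, or $\tau=\infty$ and $0\le\gamma<1$.

The *record* of group $l$ is $y_l^t=(\omega_l^0,a_l^0,r_l^0,\dots,\omega_l^t)$. A *policy* chooses the joint action $a^t$ from all the records and an independent random seed. It is *local* if each $a_l^t$ depends only on $y_l^t$ and the seed. In particular, every decentralized policy is local. We call a policy *admissible* if it is local or if the model has an independent start.

Taken alone, group $l$ is an ordinary POMDP $\mathcal P_l$ with state $(u,s_l)$, started from the marginal of $\xi^0$. Its optimal Q-function is the unique bounded solution, on the records that can occur, of
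$$Q_l^*(y,a)=\mathbb E_{\mathcal P_l}\big[r+\gamma V_l^*(y')\mid y,a\big],\qquad V_l^*(y)=\max_aQ_l^*(y,a). \tag{1}$$
Here $y'$ is the next record, and values at time $\tau$ are zero. The conditional law in (1) is the same under all policies of $\mathcal P_l$, since their action probabilities cancel in Bayes' rule.

### B. Coordinated Q-learning

Group $l$ keeps a finite table $Q_l(h_l,a_l)$ with arbitrary initial values. The *history* $h_l^t$ is any fixed function of $y_l^t$, such as the window of the last $w$ observations. When $\tau<\infty$, the history includes $t$, and entries at time $\tau$ are held at zero. The update is
$$Q_l(h_l^t,a_l^t)\leftarrow(1-\alpha)Q_l(h_l^t,a_l^t)+\alpha\big[r_l^t+\gamma Q_l(h_l^{t+1},a_l^*)\big], \tag{2}$$
where $a^*$ maximizes $\sum_kQ_k(h_k^{t+1},a_k)$. This is rule (14) of [1], with the factor $\gamma$ of its equation (11) restored. The rule as printed is the case $\gamma=1$.

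Since the groups are disjoint, any functions $f_l$ satisfy
$$\arg\max_a\sum_lf_l(a_l)=\prod_l\arg\max_{a_l}f_l(a_l). \tag{3}$$
We break ties within each group. By (3), the last term of (2) is $\gamma\max_bQ_l(h_l^{t+1},b)$.

Learning consists of one run if $\tau=\infty$, and of successive episodes with fresh randomness otherwise. Each episode uses an admissible policy, which may depend on earlier episodes. A group's step size $\alpha\in[0,1]$ is chosen together with its action, from the same information. For example, $\epsilon$-greedy exploration with step sizes based on visit counts is local by (3), and so is always allowed.

We take the "basic assumption of Q-learning" in [1] to mean the following.

**(Q1)** $Q_l^*(y,a)$ depends on $y$ only through its history $h$. We then write $Q_l^*(h,a)$ and $V_l^*(h)$.

**(Q2)** Almost surely, the step sizes used at each nonterminal entry that can occur satisfy $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$.

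Condition (Q1) says only that the claimed limit, the optimal value $Q_l^*(h_l,a_l)$, is well defined. It is automatic when $\tau<\infty$ and the history is the whole record. It also holds for every window that is a Markov state of $\mathcal P_l$, since value iteration for (1), started at zero, then produces only functions of $(h,a)$.

## IV. Optimality analysis

**Theorem 1.** *Consider a GDD-POMDP with disjoint groups and groupwise observability. Run (2) with admissible policies, and assume (Q1) and (Q2). Then, almost surely, $Q_l(h_l,a_l)\to Q_l^*(h_l,a_l)$ for every group and every entry that can occur. Moreover,*
$$\pi^*(h)=\arg\max_a\sum_{l\in\mathcal L}Q_l^*(h_l,a_l)$$
*maximizes $J$ over all admissible policies. Thus it is optimal among local policies for every $\xi^0$, and among all policies if the start is independent.*

We first prove the identity on which both claims rest, and then a fact about real sequences.

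### A. Simulating the other groups

**Lemma 2.** *Fix an admissible policy and a group $l$. There is a random element $W$ such that, for every $t<\tau$, the group's action and step size are functions of $(W,y_l^t)$, and*
$$\mathbb E\big[r_l^t+\gamma V_l^*(h_l^{t+1})\mid W,y_l^t\big]=Q_l^*(h_l^t,a_l^t). \tag{4}$$

*Proof.* Generate the episode from independent seeds: $Z_\pi$ for the policy, $Z_u$ for the chain $(u^t)$, and $Z_k$ for the transitions and observations of each group $k$. If the start is independent, use $Z_k$ also to draw $s_k^0$ given $u^0$. Otherwise, use $Z_u$ to draw the whole initial state. Put
$$W=\big(Z_\pi,(Z_k)_{k\in\mathcal L\setminus\{l\}}\big).$$

For a local policy, the first claim holds by definition. Suppose instead that the start is independent. By groupwise observability, $y_l^t$ reveals $u^0,\dots,u^t$. For $k\ne l$, the record $y_k^j$ is a function of $Z_k$, of $u^0,\dots,u^j$, and of the actions before time $j$. The actions and step sizes at time $j$ are functions of $Z_\pi$ and the records at time $j$. Applying these two facts in turn for $j=0,\dots,t$ recovers all records, actions and step sizes from $(W,y_l^t)$.

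Now $\mathcal P_l$ is driven only by its own actions and by $(Z_u,Z_l)$, which is independent of $W$. Conditionally on $W$, group $l$ is therefore $\mathcal P_l$ run under a deterministic policy. Hence (4) is (1), written using (Q1). □

### B. Averaging out the noise

**Lemma 3.** *Let real sequences satisfy*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n(\eta_n+\varepsilon_n),$$
*where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, and $\sum\alpha_n\eta_n$ converges. Then $\limsup|x_n|\le\limsup|\varepsilon_n|$.*

*Proof.* Put $\rho_n=\sum_{k\ge n}\alpha_k\eta_k$ and $z_n=x_n+\rho_n$. Then $\rho_n\to0$ and
$$z_{n+1}=(1-\alpha_n)z_n+\alpha_n(\varepsilon_n+\rho_n).$$
If $c>\limsup|\varepsilon_n|$, then $|z_{n+1}|-c\le(1-\alpha_n)(|z_n|-c)$ for all $n$ from some $N$ on. Since $\prod_{n\ge N}(1-\alpha_n)=0$, we get $\limsup|x_n|=\limsup|z_n|\le c$. □

### C. Proof of Theorem 1

We use the martingale convergence theorem in the following form [18, Section 12.13]: a square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum.

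*Optimality.* Take any admissible policy, and let $D_l^t=V_l^*(h_l^t)-Q_l^*(h_l^t,a_l^t)\ge0$. By (4),
$$\mathbb E\,r_l^t=\mathbb E\,V_l^*(h_l^t)-\gamma\,\mathbb E\,V_l^*(h_l^{t+1})-\mathbb E\,D_l^t.$$
Multiply by $\gamma^t$ and sum over $t$ and $l$. The sum telescopes. Its boundary term vanishes, because either values at time $\tau$ are zero, or values are bounded and $\gamma<1$. Thus
$$J=\sum_l\mathbb E\,V_l^*(h_l^0)-\sum_l\sum_{t<\tau}\gamma^t\,\mathbb E\,D_l^t.$$
The first sum does not depend on the policy. By (3), $\pi^*$ is local and makes every $D_l^t$ zero, so it is optimal.

*Convergence.* Fix a group, drop its index, and number the learning steps consecutively. Let $Q_n$ be the table before step $n$, and let $r_n$ and $h_n'$ be the reward and next history at that step. Fix a nonterminal entry $(h,a)$. If step $n$ updates it, let $\alpha_n$ be the step size and set
$$\eta_n=r_n+\gamma V^*(h_n')-Q^*(h,a),\qquad \varepsilon_n=\gamma\Big(\max_bQ_n(h_n',b)-\max_bQ^*(h_n',b)\Big).$$
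Otherwise set $\alpha_n=\eta_n=\varepsilon_n=0$. By (2) and (3), the error $x_n=Q_n(h,a)-Q^*(h,a)$ obeys the recursion of Lemma 3.

Let $\mathcal F_n$ be generated by the seeds of earlier episodes, the element $W$ of the current episode, and the group's current record. These σ-fields increase, $\alpha_n$ is $\mathcal F_n$-measurable, and $\eta_n$ is $\mathcal F_{n+1}$-measurable and uniformly bounded. Lemma 2 gives $\mathbb E[\eta_n\mid\mathcal F_n]=0$. By (Q2) and martingale convergence, $\sum\alpha_n\eta_n$ converges almost surely.

Write $\delta(h,a)=\limsup_n|Q_n(h,a)-Q^*(h,a)|$. We have $|\varepsilon_n|\le\gamma\max_b|Q_n(h_n',b)-Q^*(h_n',b)|$, and the table is finite. So Lemma 3 gives, almost surely and for every nonterminal entry,
$$\delta(h,a)\le\gamma\max_{h',b}\delta(h',b), \tag{5}$$
where $h'$ ranges over the histories that can follow $h$.

If $\tau<\infty$, then $\delta=0$ at time $\tau$, and (5) carries this back to time $0$. If $\tau=\infty$, update (2) preserves any bound $\max|Q_n|\le K$ with $K\ge\max|r|/(1-\gamma)$. Hence $\max\delta$ is finite, and $\max\delta\le\gamma\max\delta$ forces $\delta=0$. □

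### D. Remarks

*1) The decomposition is a by-product.* Suppose the start is independent, and choose actions uniformly at random. The proof of Lemma 2 shows that the joint record and action are functions of $(W,y_l^t)$. Condition (4) on them, sum over $l$, and apply (3). This shows that $\sum_lQ_l^*$ solves the centralized Bellman equation, and so equals the joint optimal Q-function. That is the conclusion of [1, Lemma 3].

*2) The belief assumption of [1].* One may instead assume, as equations (39)–(40) of [1] do, that the law of $(u^t,s_l^t)$ given all records is the belief that $\mathcal P_l$ assigns to $y_l^t$. Then (4) holds directly for every policy, with the conditioning taken on $Z_\pi$ and all records at time $t$. Section IV-C applies with this conditioning, so under that assumption every policy may be treated as admissible.

*3) Records without rewards.* For $\tau<\infty$, rewards may be left out of the records throughout. Their presence was used only to make $\eta_n$ measurable with respect to $\mathcal F_{n+1}$. A fixed entry can be updated at only one time $t$ in each episode, so it suffices to let $n$ count episodes and to take $\mathcal F_n$ at that time. In particular, tables indexed by complete action-observation histories are covered, with (Q1) automatic.

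## V. Limits of the guarantee

In the first three examples, $\gamma=1$, actions are binary, and $u$ is a clock that every agent observes. Groupwise observability therefore holds. Rewards and initial states that are not mentioned are zero.

### A. Overlapping groups

Take groups $\{1,2\}$ and $\{2,3\}$, horizon $\tau=3$, and whole records as histories. Agents observe their own states, and agent 2 has only one state.

- At time 0, agent 1 stores its action $c$ as its state.
- At time 1, agent 2 takes an action $b$. Agent 1 moves to state $2$ if $c=0$, and to state $3b$ if $c=1$. Agent 3 moves to state $2(1-b)$.
- At time 2, agents 1 and 3 receive their states as rewards.

The kernels are deterministic and have the product form required in [1]. The two group rewards are:

| | $b=0$ | $b=1$ |
|---|---|---|
| $c=0$ | $2+2$ | $2+0$ |
| $c=1$ | $0+2$ | $3+0$ |

Under (Q2), Lemma 3 with $\eta_n=0$ shows that an entry whose targets converge has the same limit as its targets. The entries at times 2 and 1 thus converge to the rewards above, so the joint maximizer at time 1 eventually has $b=c$. The time-0 entries of group $\{1,2\}$ then converge to $2$ for $c=0$ and to $3$ for $c=1$.

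No other table involves the action $c$. The learned policy therefore chooses $c=b=1$ and earns $3$, whereas always playing $0$ earns $4$.

### B. Insufficient histories

Take one agent that observes only the clock, $\tau=2$, and a window of observations of any length. The first action $c$ is stored in the state, and the two rewards are $(1-c)/2$ and $c$. Condition (Q1) fails at time 1.

Explore uniformly, with step size $1/m$ at the $m$-th visit to an entry. Both time-1 entries are sample means of $c$ and tend to $1/2$. The time-0 entries then tend to $1-c/2$. The learned policy chooses $c=0$ and earns $1/2$, whereas always playing $1$ earns $1$.

### C. Correlated starts

Take two single-agent groups and $\tau=1$. Both initial states equal the same bit, which is $1$ with probability $2/3$. Only agent 1 observes it, and agent 2 receives $1$ for guessing it. Then $\pi^*$ earns $2/3$, which is optimal among local policies, but a centralized policy earns $1$.

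### D. The max-sum criterion

By (3), disjoint groups need no messages between them. For general factor graphs, [1] analyzes the max-sum iteration
$$\tilde\mu_{I\to i}(a_i)=\max_{a_{\mathcal N_I\setminus i}}\Big[Q_I(a)+\sum_{j\in\mathcal N_I\setminus i}\ \sum_{J\in\mathcal N_j\setminus I}\mu_{J\to j}(a_j)\Big],$$
where $\mathcal N$ denotes neighborhoods and the sums of incoming messages are taken to lie between $0$ and $1$. Let $\bar A$ have entry $\exp(1+\max Q_I)$ at $(I\to i,J\to j)$ if $\mu_{J\to j}$ occurs in this sum, and $0$ otherwise. Theorem 6 of [1] asserts convergence to a unique fixed point whenever $\bar A$ has spectral radius below $1$.

Take three binary variables. Give each pair the factor $-2-\mathbf 1[a_i\ne a_j]$, and each variable the constant unary factor $2$. The rows of $\bar A$ for unary messages vanish, and its block on the six pair messages is $e^{-1}$ times a permutation matrix. The spectral radius is therefore $e^{-1}$.

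Start the unary messages at $2$, where they remain, and the pair messages at any values in $(-2,-1)$. Every nonempty sum of incoming messages then lies in $(0,1)$. If $I=\{i,j\}$ and $J$ is the other pair containing $j$, then
$$\tilde\mu_{I\to i}(x)=\max\{\mu_{J\to j}(x),\ \mu_{J\to j}(1-x)-1\}=\mu_{J\to j}(x).$$
The messages just rotate around the triangle. Equal pair messages give a continuum of fixed points, and generic ones give orbits of period three. Both uniqueness and convergence fail.

## VI. Conclusions and Future Work

For fixed disjoint groups satisfying (Q1) and (Q2), convergence of coordinated Q-learning and its optimality among admissible policies both follow from identity (4). Groupwise observability is used once, to let a group simulate the others.

The MAC protocol of [1] uses groups that may overlap and that change between frames, and Theorem 1 does not cover it. Section V-A shows the obstacle that overlap creates: an action can affect the later reward of a group whose table does not contain that action. Finding useful conditions that exclude this effect, while still allowing overlap, is a natural next step.
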